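# The Limits of $q$-Convex Drafting in Multi-draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Draft Speculative Decoding (MDSD) proposes $n$ tokens using a draft model's output $q$ and verifies them against a target $p$. Hu et al. showed that the single-step optimal acceptance rate can be found by sorting whenever the joint distribution of the drafts is $q$-convex. They also suggested that better drafts may raise this rate. This paper determines the largest factor that can be gained without giving up their algorithm. We first show that $q$-convexity is necessary for the algorithm to be correct on all targets. We then prove that, for all $p$, $q$ and $n\ge2$, no $q$-convex draft distribution has an optimal acceptance rate above $2-1/n$ times that of conditional Poisson sampling (CPS) from the same $q$. In the worst case over $q$, this constant cannot be lowered, even if CPS is replaced by an arbitrary draft distribution chosen without seeing $p$. We also find the sharp constants between the standard methods. Sampling with replacement and successive sampling can each beat CPS, by a largest factor that increases to about $1.298$ as $n$ grows. The largest factor by which CPS can beat successive sampling is $n/(1+\frac12+\dots+\frac1n)$. Finally, we show that Sampford sampling is $q$-convex and approaches the factor $2-1/n$ on suitable instances.

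## 1 Introduction

Speculative decoding reduces the latency of a large language model by letting a small model guess its next tokens (Leviathan et al., 2023; Chen et al., 2023). In the multi-draft version, $n$ guesses are made for one position. A verification algorithm then outputs a token with exactly the target distribution, and the step is accepted if this token is one of the guesses.

Once the joint distribution of the drafts is fixed, the best acceptance rate is the value of an optimal transport problem (Sun et al., 2023). Hu et al. (2025) rewrote this value as a minimum over subsets of the vocabulary. They introduced a condition, $q$-convexity, under which it suffices to sort the tokens by $p/q$ and examine prefixes. They proved the condition for sampling with replacement (WR), successive sampling (SS) and conditional Poisson sampling (CPS).

Their experiments show that the choice of draft distribution matters. CPS outperformed WR, and a greedy construction sometimes outperformed CPS. Two questions remain:

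(1) Which draft distributions can the sorting algorithm handle, and how much better than CPS can they be?

(2) Does CPS always outperform WR, and how far can its optimum be from that of SS? The second part matters because recursive rejection sampling without replacement uses SS drafts, while the optimum that Hu et al. compute is for CPS.

We answer both questions for a single decoding step. Our contributions are as follows.

- We prove that the sorting algorithm is correct for all targets exactly when the draft distribution is $q$-convex.
- We prove that no $q$-convex distribution beats CPS from the same $q$ by more than a factor $2-1/n$. We construct a $q$ on which no draft distribution of any kind has a better guarantee. Thus CPS is minimax optimal against the $q$-convex class for every $n\ge2$. The worst-case ratios of WR, SS and greedy drafting are not bounded by any constant independent of $n$.
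- We give the sharp multiplicative constants between SS and CPS in both directions. We also show that CPS can lose to WR, and determine by how much.
- We prove that Sampford sampling is $q$-convex. Its optimum is as cheap to compute as that of CPS and is never below that of WR. It coincides with greedy drafting when $q$ is sufficiently concentrated.

Related work is discussed in Appendix A. The theorems are proved in Appendix B.

## 2 Preliminaries

### 2.1 Optimal Acceptance Rate

Let $\Sigma$ be a finite vocabulary and let $2\le n<|\Sigma|$. The target $p\in\Delta_\Sigma$ is arbitrary, and the draft model's output $q\in\Delta_\Sigma$ is strictly positive. We write $q_x=q(x)$, $q(H)=\sum_{x\in H}q_x$, $H+x=H\cup\{x\}$ and $H-x=H\setminus\{x\}$.

A *draft distribution* is any $\mu\in\Delta_{\Sigma^n}$. Let $S$ be the set of distinct tokens in a tuple drawn from $\mu$. Define
$$Q_\mu(H)=\Pr(S\subseteq H),\qquad h_\mu(A)=\Pr(S\cap A\ne\varnothing)=1-Q_\mu(\Sigma\setminus A).$$
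The optimal acceptance rate $\alpha^*(p,\mu)$ is the maximum of $\Pr(Y\in S)$ over couplings of $S$ with $Y\sim p$. We use the subset selection formula of Hu et al. (2025, Section 3):
$$\alpha^*(p,\mu)=1+\min_{H\subseteq\Sigma}\big(p(H)-Q_\mu(H)\big)=\min_{A\subseteq\Sigma}\big(p(\Sigma\setminus A)+h_\mu(A)\big).\tag{1}$$
For a point mass $p=\delta_z$, this equals $\Pr(z\in S)$.

Our comparisons of acceptance rates are proved through $h_\mu$. They therefore remain valid if one adds tokens that have $q_x=0$ and are never drafted, as in top-$k$ truncation.

### 2.2 Draft Distributions

Let $W_k(H)=\sum_{T\subseteq H,\,|T|=k}\prod_{x\in T}q_x$.

- **WR** draws $n$ independent tokens from $q$.
- **SS** keeps the first $n$ distinct tokens of an infinite independent sequence from $q$.
- **CPS** selects an $n$-element set $T$ with probability $\prod_{x\in T}q_x/W_n(\Sigma)$.
- **Greedy** takes the $n-1$ most likely tokens under $q$, and draws one more from $q$ restricted to the remaining tokens.

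We abbreviate $\alpha^*(p,\mathrm{CPS})$ to $\alpha^*_{\rm CPS}$, and similarly for the others.

## 3 The Scope of the Sorting Algorithm

For a set function $Q$, write $Q(x|H)=Q(H+x)-Q(H)$.

**Definition 1** (Hu et al., 2025). A draft distribution $\mu$ is *$q$-convex* if, for all $H\subseteq\Sigma$ and distinct $x,y\notin H$,
$$\frac{Q_\mu(x|H)}{q_x}\le\frac{Q_\mu(y|H+x)}{q_y}.\tag{2}$$

The *sorting algorithm* orders the tokens by nondecreasing $p(x)/q_x$ and evaluates the first minimum in (1) over prefixes only.

**Theorem 2.** *The sorting algorithm returns $\alpha^*(p,\mu)$ for every $p$ if and only if $\mu$ is $q$-convex.*

Sufficiency is due to Hu et al. Necessity shows that no weaker hypothesis can replace (2). The $q$-convex distributions are exactly those for which, whatever the target, the bottleneck can be located from the order of the likelihood ratios.

## 4 How Far CPS Can Be Improved

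### 4.1 Upper Bound for All $q$-Convex Drafts

**Theorem 3.** *For every $q$-convex draft distribution $\mu$ and every target $p$,*
$$\alpha^*(p,\mu)\le\Big(2-\frac1n\Big)\alpha^*_{\rm CPS}\qquad\text{and}\qquad \alpha^*(p,\mu)\le\frac{\alpha^*_{\rm CPS}}{1-\alpha^*_{\rm CPS}},$$
*where the last expression is $+\infty$ if $\alpha^*_{\rm CPS}=1$.*

No independence or symmetry is assumed of $\mu$, and it may be designed with full knowledge of $p$. The second inequality shows that CPS is optimal in the class to first order when acceptance is rare.

The first inequality is proved by induction on the vocabulary. Conditioning a $q$-convex draft on $S\subseteq H$ leaves it $q$-convex. Suppose that the conditioned draft includes each token at most $c$ times as often as CPS on $H$ does. Then (2) limits how often the original draft can leave $H$. At $c=2-1/n$, this limit is again $c$ times a lower bound on the same probability for CPS.

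### 4.2 A Matching Lower Bound for Every Draft Distribution

A drafter must act before $p$ is computed. We measure a draft distribution $\nu$ by its *competitive ratio* $\rho(\nu;q)$. This is the least $c\le\infty$ such that $\alpha^*(p,\mu)\le c\,\alpha^*(p,\nu)$ for all $p$ and all $q$-convex $\mu$.

Some restriction on $\mu$ is needed. Without one, uniform $q$ and point-mass targets force the ratio to be at least $|\Sigma|/n$.

**Theorem 4.** *Let $q$ be uniform on $2n-1$ tokens. For every draft distribution $\nu$, $q$-convex or not, there are a target $p$ and a $q$-convex $\mu$ such that*
$$\alpha^*(p,\mu)=1,\qquad \alpha^*(p,\nu)\le\frac n{2n-1}.$$

Taking suprema over all finite vocabularies and all $q$, Theorems 3 and 4 give
$$\sup_q\ \inf_\nu\ \rho(\nu;q)\;=\;\sup_q\ \rho(\mathrm{CPS};q)\;=\;2-\frac1n.$$

### 4.3 Flat Draft Models

When all draft probabilities are much smaller than $1/n$, little can be gained within the class at any level of acceptance.

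**Theorem 5.** *For every $q$-convex $\mu$ and every $p$,*
$$\alpha^*(p,\mu)\le\alpha^*_{\rm CPS}+4(n+1)\max_xq_x.$$

### 4.4 Sharp Constants for WR and SS

Let $\ell_n=1+\frac12+\dots+\frac1n$ and $G_n(\xi)=1-(1+\xi/n)^{-n}$. Define
$$C_n=\sup_{\xi>0}\frac{1+\xi}{\xi}\,G_n(\xi),\qquad D_n=\sup_{\xi>0}\Big(G_n(\xi)-\frac\xi{1+\xi}\Big).$$

**Theorem 6.** *For all $p$ and $q$,*
$$\alpha^*_{\rm WR}\le\alpha^*_{\rm SS}\le\min\{C_n\alpha^*_{\rm CPS},\ \alpha^*_{\rm CPS}+D_n\},\qquad \alpha^*_{\rm CPS}\le\frac n{\ell_n}\,\alpha^*_{\rm SS}.$$
*For each $n$, the constants $C_n$, $D_n$ and $n/\ell_n$ are best possible over all finite vocabularies. The first two are already best possible for comparing WR with CPS.*

| | $C_n$ | $D_n$ | $n/\ell_n$ |
|---|---|---|---|
| $n=2$ | $9/8$ | $\approx0.090$ | $4/3$ |
| $n=3$ | $\approx1.176$ | $1/8$ | $18/11$ |
| $n\to\infty$ | increases to $\approx1.298$ | increases to $\approx0.204$ | $\sim n/\ln n$ |

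Hu et al. report the CPS optimum next to a verifier for SS drafts, and caution that the difference is not an optimality gap. Theorem 6 turns their computed quantity into a rigorous bound. With three drafts, no verifier for SS exceeds the CPS optimum by more than $1/8$.

## 5 A Sampford Approach for Selecting Draft Tokens

Theorem 6 shows that the observed advantage of CPS over WR does not hold for all targets. We now give a $q$-convex distribution that is never worse than WR and whose optimum is as cheap to compute as that of CPS.

### 5.1 Draft Construction

Choose $\kappa$ so that the numbers $t_x=\min(1,\kappa q_x)$ sum to $n$. Then $\kappa\ge n$. Put
$$F=\{x:t_x=1\},\qquad k=n-|F|\ge1,\qquad \lambda_x=\frac{t_x}{1-t_x}\quad(x\notin F).$$
The draft set is $F\cup T$, where the $k$-element set $T\subseteq\Sigma\setminus F$ has probability proportional to
$$\prod_{x\in T}\lambda_x\cdot\sum_{x\in T}(1-t_x).$$
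This is the survey design of Sampford (1967), who proved that it includes each $x$ with probability $t_x$.

### 5.2 Optimal Acceptance Rate

**Theorem 7.** *The Sampford draft distribution has the following properties.*

1. *It is $q$-convex, and $\alpha^*_{\rm Samp}$ can be computed with $O(|\Sigma|\log|\Sigma|+n|\Sigma|)$ arithmetic operations and comparisons.*
2. *For all $p$ and $q$, $\alpha^*_{\rm Samp}\ge\alpha^*_{\rm WR}$.*
3. *The supremum of $\alpha^*_{\rm Samp}/\alpha^*_{\rm CPS}$ over all $\Sigma$, $p$ and $q$ is $2-1/n$.*

Part 2 is a short consequence of the known negative dependence of this design (Brändén and Jonasson, 2012). Part 3 shows that the factor in Theorem 3 is approached by a fixed rule that does not look at $p$.

### 5.3 Connection to Greedy Drafting

Let $r$ be the $q$-mass outside the $n-1$ most likely tokens. Suppose that each of those tokens has probability at least $r$. Then $\kappa=1/r$, the set $F$ consists of those tokens, and $k=1$. The last token is $x$ with probability $\lambda_x(1-t_x)=q_x/r$. In this regime Sampford drafting is exactly greedy drafting.

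## 6 Examples

The table gives optimal acceptance rates for $n=3$ and point-mass targets. Each entry is an inclusion probability computed from the definitions and rounded to three decimals.

| $q$ | $p$ | WR | SS | CPS | Greedy | Sampford |
|---|---|---|---|---|---|---|
| $(\frac12,\frac18,\frac18,\frac18,\frac18)$ | $\delta_1$ | 0.875 | 0.929 | 0.857 | 1 | 1 |
| $(0.32,0.32,0.32,0.04)$ | $\delta_4$ | 0.115 | 0.197 | 0.273 | 0.111 | 0.120 |
| $(\frac13,\frac2{3m},\dots,\frac2{3m})$, $m\to\infty$ | $\delta_1$ | 0.704 | 0.704 | 0.600 | 1 | 1 |

The first row shows that five tokens suffice for WR to beat CPS, with rates $7/8$ and $6/7$.

Among these five methods, only CPS has a worst-case competitive ratio bounded independently of $n$. In each case below, the $q$-convex competitor is CPS itself.

- **SS has ratio at least $n/\ell_n$.** This is the sharpness statement in Theorem 6.
- **Greedy has ratio at least $n$.** Let $q$ be uniform on $V\to\infty$ tokens. A token outside the deterministic set is included with probability $1/(V-n+1)$, against $n/V$ for CPS.
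- **Sampford has ratio at least $n$.** Let $q\propto(1,\dots,1,\varepsilon)$ on $n+1$ tokens, with $\varepsilon\to0$. The last token is included with probability $n\varepsilon/(n+\varepsilon)$, against $n\varepsilon/(1+n\varepsilon)$ for CPS.
- **WR has unbounded ratio for each $n$.** Let $q=(1-n\varepsilon,\varepsilon,\dots,\varepsilon)$ on $n+1$ tokens. The last token is included with probability at most $n\varepsilon$, against at least $1-1/n$ for CPS.

## 7 Conclusion

The sorting algorithm of Hu et al. is correct for all targets exactly on the $q$-convex draft distributions. Within this class, the largest possible gain over CPS is a factor $2-1/n$. No draft distribution chosen without seeing the target has a better worst-case guarantee against the class.

These are worst-case results about the single-step optimum. They do not predict the ranking on natural text, and we have run no language model experiments. They also keep $q$ fixed. If $q$ is reweighted, they apply with the new weights on both sides.

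## Appendix A Related Works

### A.1 Multi-Draft Speculative Decoding

Much of the theory fixes the draft distribution and studies verification. Sun et al. (2023) gave a $(1-1/e)$-approximate verifier for WR. Khisti et al. (2024) found the optimum for two independent drafts. Thomas and Pal (2025) used $q$-convexity and polymatroids to compute the optimal transport for WR to arbitrary accuracy. Yi et al. (2026) analyzed a Gumbel verifier for SS and compared it numerically with the SS and WR optima.

The closest work is Hu et al. (2025), to whom formula (1), Definition 1, the sorting algorithm and greedy drafting are due. They credit J. Prajapati with an example separating SS from CPS. Their comparison of draft distributions is empirical. We know of no earlier bound comparing the whole $q$-convex class with one of its members.

The reduction to threshold sets parallels Border's (1991) theorem on auctions. Our proof of necessity perturbs a vertex given by Edmonds' (1970) greedy construction.

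### A.2 Unequal Probability Sampling

Hájek (1964) and Rosén (1972) developed the asymptotic theory of CPS and SS. Milbrodt (1992) bounded their extreme inclusion probabilities. Yu (2012) proved that the inclusion probabilities of SS majorize those of CPS. Theorem 6 instead gives sharp two-sided bounds for the probability of hitting an arbitrary set. Lemma 9(c), which we use twice, comes from Yu's argument.

Gordon et al. (2006) estimate expected order statistics up to a logarithmic factor. Lemma 12 is an estimate of this type for exponential variables, with exact constants. Inequality (9) is standard in reliability theory (Klefsjö, 1983). Gabler (1981) compared Sampford sampling with WR in terms of estimator variance.

## Appendix B Proofs

### B.1 Auxiliary Lemmas

**Lemma 8.** *Let $\psi:[0,1]\to[0,\infty]$ be such that $\psi(u)-u$ is nondecreasing. If $h_\mu(A)\le\psi(h_\nu(A))$ for all $A$, then $\alpha^*(p,\mu)\le\psi(\alpha^*(p,\nu))$ for all $p$.*

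*Proof.* Let $A$ attain the second minimum in (1) for $\nu$. Put $\alpha=\alpha^*(p,\nu)$ and $h=h_\nu(A)\le\alpha$. Then
$$\alpha^*(p,\mu)\le p(\Sigma\setminus A)+\psi(h)=\alpha+\psi(h)-h\le\psi(\alpha).\qquad\square$$

For $1\le j\le|H|+1$, define
$$R_j(H)=\frac{W_j(H)}{W_{j-1}(H)},$$
which is $0$ when $j=|H|+1$. Newton's inequalities (Hardy et al., 1952) imply $jW_j^2\ge(j+1)W_{j-1}W_{j+1}$. We use two consequences.

- **(N1)** Both $jR_j(H)$ and $R_j(H)$ are nonincreasing in $j$.
- **(N2)** For $j\le|H|$, $R_j(H)$ is nondecreasing in each weight.

For (N2), view $R_j$ as a function of one weight $w$. It equals $(W_j+wW_{j-1})/(W_{j-1}+wW_{j-2})$, where the $W$'s are evaluated on the other weights and $W_{-1}=0$. Its derivative has the sign of $W_{j-1}^2-W_jW_{j-2}\ge0$.

For $|H|\ge n\ge2$ and $x\in H$, the inclusion probabilities of CPS on $H$ with sizes $n$ and $n-1$ are
$$\pi_x=\frac{q_xW_{n-1}(H-x)}{W_n(H)}=\frac{q_x}{q_x+R_n(H-x)},\qquad \sigma_x=\frac{q_xW_{n-2}(H-x)}{W_{n-1}(H)}=\frac{q_x}{q_x+R_{n-1}(H-x)}.$$
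They satisfy $\sum_x\pi_x=n$ and $\sum_x\sigma_x=n-1$.

**Lemma 9.** *With this notation:*

*(a) $0<\sigma_x<1$ and $\sigma_x\le\pi_x\le1$. If $q_x\le q_y$, then $\sigma_x\le\sigma_y$.*

*(b) $q_x(1-\sigma_x)=R_n(H)\,\pi_x$.*

*(c) If $\varphi_x\le\varphi_y$ whenever $q_x\le q_y$, then*
$$\frac1n\sum_x\pi_x\varphi_x\le\frac1{n-1}\sum_x\sigma_x\varphi_x.$$
*The inequality is reversed if $\varphi$ is ordered oppositely to $q$.*

*Proof.* If $q_x\le q_y$, then (N2) gives $R_{n-1}(H-x)\ge R_{n-1}(H-y)>0$. Together with (N1), this proves (a). Part (b) follows from $1-\sigma_x=W_{n-1}(H-x)/W_{n-1}(H)$.

For (c), the ratio $\pi_x/\sigma_x=R_{n-1}(H-x)/R_n(H)$ is ordered oppositely to $q$. Apply Chebyshev's sum inequality to this ratio and $\varphi$, under the probability weights $\sigma_x/(n-1)$. $\square$

**Lemma 10.** *Let $A\ne\varnothing$, let $H=\Sigma\setminus A$ have at least $n$ elements, and put $\xi=q(A)/R_n(H)$. Then*
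$$\frac\xi{1+\xi}\le h_{\rm CPS}(A)\le G_n(\xi).$$

*Proof.* We have
$$\frac1{Q_{\rm CPS}(H)}=\sum_{j=0}^nW_j(A)\frac{W_{n-j}(H)}{W_n(H)}.$$
The terms $j=0,1$ sum to $1+\xi$, which gives the lower bound. For the upper bound, $W_j(A)\le q(A)^j/j!$, and (N1) gives
$$\frac{W_{n-j}(H)}{W_n(H)}=\prod_{i=n-j+1}^n\frac1{R_i(H)}\le\prod_{i=n-j+1}^n\frac{i}{nR_n(H)}.$$
The sum is therefore at most $\sum_j\binom nj(\xi/n)^j=(1+\xi/n)^n$. $\square$

### B.2 Proof of Theorem 2

Write $Q=Q_\mu$. Suppose that $\mu$ is $q$-convex, and let $H$ be a minimizer of $p(H)-Q(H)$ of largest size. For $x\in H$ and $y\notin H$, removing $x$ does not decrease the objective, and adding $y$ strictly increases it. Hence
$$\frac{p(x)}{q_x}\le\frac{Q(x|H-x)}{q_x}\le\frac{Q(y|H)}{q_y}<\frac{p(y)}{q_y}.$$
So $H$ is a prefix, however ties are broken.

Conversely, suppose that (2) fails at $H,x,y$. List $\Sigma$ with $H$ first, then $x$, then $y$, then the other tokens. Let $b(i)$ be the probability that $i$ is the last element of $S$ in this list. Then $b\in\Delta_\Sigma$, and $b(B)\ge Q(B)$ for every $B$. Moreover,
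$$b(H+x)=Q(H+x),\qquad b(x)=Q(x|H),\qquad b(y)=Q(y|H+x).$$

For small $\varepsilon>0$, the vector $p=b-\varepsilon\delta_x+\varepsilon\delta_y$ is a distribution with $p(x)/q_x>p(y)/q_y$. Every sorted prefix that contains $x$ therefore contains $y$. So every sorted prefix $B$ has $p(B)\ge b(B)\ge Q(B)$, and the algorithm returns $1$. However, the set $H+x$ shows that $\alpha^*(p,\mu)\le1-\varepsilon$. $\square$

### B.3 Proof of Theorem 3

Put $c=2-1/n$. The main step is the following lemma.

**Lemma 11.** *Let $\mu$ be $q$-convex and write $Q=Q_\mu$. Let $H$ and $A$ be disjoint, with $|H|\ge n-1$ and $A\neq\varnothing$. Put $a=q(A)$ and $u=Q(H\cup A)-Q(H)$. Then*
$$\text{(i)}\quad u\le\frac{c\,a}{a+R_n(H)}\,Q(H\cup A),\qquad\qquad\text{(ii)}\quad u\,R_n(H)\le a\,Q(H\cup A).$$

*Proof.* We use induction on $m=|H|$, for all $A$ simultaneously. If $m=n-1$, then $R_n(H)=0$ and both claims are immediate.

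Let $m\ge n$, and put $R=R_n(H)$ and $d=Q(H)$. The event $\mathcal E=\{S\subseteq H\cup A,\ S\cap A\ne\varnothing\}$ has probability $u$. For $x\in H$, let
$$u_x=\Pr(\mathcal E,\ x\in S),\qquad d_x=\Pr(x\in S\subseteq H).$$
On $\mathcal E$, at most $n-1$ tokens of $H$ are drafted, so
$$\sum_{x\in H}u_x\le(n-1)u.\tag{3}$$

Start from $H-x$, add the elements of $A$ one at a time, and finally add $x$. The additions from $A$ increase $Q$ by $u-u_x$ in total. The last addition increases it by $u_x+d_x$. By (2), the increase per unit of $q$-mass is largest at the last step. Hence
$$q_x(u-u_x)\le a(u_x+d_x).\tag{4}$$

*Proof of (i).* The induction hypothesis for the pair $(H-x,\{x\})$ says that $d_x\le c\,\pi_xd$. Substituting into (4) gives
$$u\,\frac{q_x}{a+q_x}\le u_x+acd\,\frac{\pi_x}{a+q_x}.$$
Put $M=\sum_{x\in H}\pi_x/(a+q_x)>0$. Summing over $x$ and using (3),
$$u\Big(\sum_{x\in H}\frac{q_x}{a+q_x}-(n-1)\Big)\le acd\,M.\tag{5}$$
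Next use $\sum_x\sigma_x=n-1$, then Lemma 9(b), then Lemma 9(c) with $\varphi_x=1/(a+q_x)$:
$$\begin{aligned}\sum_x\frac{q_x}{a+q_x}-(n-1)&=\sum_x\frac{q_x(1-\sigma_x)-a\sigma_x}{a+q_x}\\&=RM-a\sum_x\frac{\sigma_x}{a+q_x}\\&\ge\Big(R-\frac{n-1}n\,a\Big)M.\end{aligned}$$
So (5) yields $u\,(R-\frac{n-1}na)\le acd$. Add $acu$ to both sides. Since $c-\frac{n-1}n=1$, we obtain
$$u(R+a)\le ac(u+d)=ac\,Q(H\cup A).$$

*Proof of (ii).* The induction hypothesis for $(H-x,A)$ says that
$$(u-u_x)R_n(H-x)\le a\,Q((H-x)\cup A).$$
Adding (4) gives $(u-u_x)(q_x+R_n(H-x))\le a\,Q(H\cup A)$. Equivalently,
$$u-u_x\le a\,Q(H\cup A)\,\frac{W_{n-1}(H-x)}{W_n(H)}.$$
Sum over $x\in H$. By (3), the left side sums to at least $(m-n+1)u$. On the right, $\sum_xW_{n-1}(H-x)=(m-n+1)W_{n-1}(H)$. Dividing by $m-n+1$ proves (ii). $\square$

To prove Theorem 3, fix $A$ and let $H=\Sigma\setminus A$. If $A\ne\varnothing$ and $|H|\ge n$, Lemmas 10 and 11 give
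$$h_\mu(A)\le\frac{c\,\xi}{1+\xi}\le c\,h_{\rm CPS}(A),\qquad h_\mu(A)\le\xi\le\frac{h_{\rm CPS}(A)}{1-h_{\rm CPS}(A)}.$$
The resulting bounds in terms of $h_{\rm CPS}(A)$ also hold in the remaining cases. If $A=\varnothing$, then $h_\mu(A)=0$. If $|H|<n$, then $h_{\rm CPS}(A)=1$. Apply Lemma 8 with $\psi(u)=cu$ and with $\psi(u)=u/(1-u)$. $\square$

### B.4 Proof of Theorem 4

The inclusion probabilities of $\nu$ sum to at most $n$. So some token $z$ has inclusion probability at most $n/(2n-1)$. Let $p=\delta_z$. Let $\mu$ draft $z$ together with a uniformly random $(n-1)$-subset of the other $2n-2$ tokens. Then $\alpha^*(p,\mu)=1$ and $\alpha^*(p,\nu)\le n/(2n-1)$.

It remains to verify (2), which for uniform $q$ reads $Q_\mu(x|H)\le Q_\mu(y|H+x)$. Up to a positive constant,
$$Q_\mu(H)=\mathbf 1[z\in H]\binom{|H|-1}{n-1}.$$

- If $z\notin H+x$, the left side is zero.
- If $z\in H$, put $j=|H|-1$. The claim is $\binom j{n-2}\le\binom{j+1}{n-2}$, which is true.
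- If $z=x$, put $j=|H|$. The claim is $\binom j{n-1}\le\binom j{n-2}$. This holds because $x,y\notin H$ forces $j\le2n-3$. $\square$

### B.5 Proof of Theorem 5

Let $\eta=\max_xq_x$. By (1), it suffices to show that $Q_{\rm CPS}(H)-Q_\mu(H)\le4(n+1)\eta$ for every $H$. This is trivial if $|H|<n$. Otherwise, take a chain $H=K_0\subset\dots\subset K_r=\Sigma$ with $K_j=K_{j-1}+y_j$. Put
$$s_j=q(K_j),\qquad v_j=Q_{\rm CPS}(K_j),\qquad b_j=\frac{q_{y_j}}{q_{y_j}+R_n(K_{j-1})}.$$
Then $v_{j-1}=(1-b_j)v_j$. By Lemma 11(ii),
$$Q_\mu(K_{j-1})\ge(1-b_j')\,Q_\mu(K_j),\qquad\text{where }b'_j=\min\Big(1,\frac{b_j}{1-b_j}\Big)\le b_j+2b_j^2.$$
The differences $\Delta_j=v_j-Q_\mu(K_j)$ thus satisfy $\Delta_r=0$ and $\Delta_{j-1}\le(1-b_j')\Delta_j+2b_j^2v_j$. Hence
$$\Delta_0\le2\sum_jb_j(v_j-v_{j-1})=2\int_0^1\sum_{j:\,b_j>t}(v_j-v_{j-1})\,dt.\tag{6}$$

The identity $nW_n(K)=\sum_{T\subseteq K,\,|T|=n-1}q(K\setminus T)\prod_{x\in T}q_x$ gives
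$$q(K)-(n-1)\eta\le nR_n(K)\le q(K).$$
The lower bound implies $b_j\le\eta/(\eta+R_n(K_{j-1}))\le n\eta/s_j$. The upper bound, with $n\ge2$ and $q_{y_j}\le\eta$, implies
$$\frac{v_j}{v_{j-1}}\ge1+\frac{2q_{y_j}}{s_{j-1}}\ge\Big(\frac{s_j+\eta}{s_{j-1}+\eta}\Big)^2.$$
Telescoping from $v_r=s_r=1$ gives $v_j\le(s_j+\eta)^2$.

Fix $t\in(0,1)$. If some $b_j$ exceeds $t$, let $J$ be the largest such index. Then $s_J<n\eta/t$, and the integrand in (6) is at most
$$v_J\le\min\{1,\ ((n+1)\eta/t)^2\}.$$
The integral is therefore at most $2(n+1)\eta$. $\square$

### B.6 Proof of Theorem 6

Give each token $x$ an independent Poisson process of rate $q_x$. The labels of the successive arrivals are independent samples from $q$. WR takes the first $n$ labels, and SS takes the first $n$ distinct labels. So $h_{\rm WR}\le h_{\rm SS}$, and hence $\alpha^*_{\rm WR}\le\alpha^*_{\rm SS}$.

For $|H|\ge n$, let $T_n(H)$ be the first time at which $n$ distinct tokens of $H$ have appeared. Put $\tau_n(H)=\mathbb E\,T_n(H)$ and $\theta_n=\ell_n/n$.

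**Lemma 12.** *For all $n\ge1$ and $|H|\ge n$, we have $\theta_n\le\tau_n(H)R_n(H)\le1$.*

*Proof.* For $n=1$ the product equals $1$. For $n\ge2$, conditioning on the first arrival in $H$ gives
$$q(H)\,\tau_n(H)=1+\sum_{x\in H}q_x\,\tau_{n-1}(H-x).$$
Define
$$X=\sum_x\frac{\sigma_x}{1-\sigma_x}=\sum_x\frac{q_x}{R_{n-1}(H-x)},\qquad Y=\sum_x\frac{\pi_x-\sigma_x}{1-\sigma_x}.$$
By Lemma 9(b), $q(H)/R_n(H)=X+Y$. Induction on $n$ therefore gives
$$\frac{1+\theta_{n-1}X}{X+Y}\le\tau_n(H)R_n(H)\le\frac{1+X}{X+Y}.\tag{7}$$

Since $\sum_x(\pi_x-\sigma_x)=1$, we can write
$$Y=1+\sum_x\sigma_x\,\frac{\pi_x-\sigma_x}{1-\sigma_x}.$$
Each fraction lies in $[0,1]$ by Lemma 9(a), so $1\le Y\le n$. With (7), this proves the upper bound.

Lemma 9(c) with $\varphi_x=1/(1-\sigma_x)$ gives $(X+Y)/n\le X/(n-1)$, that is, $X\ge(n-1)Y$. Also $\theta_{n-1}-\theta_n=\frac{\ell_n-1}{n(n-1)}$. Hence
$$1+\theta_{n-1}X-\theta_n(X+Y)\ge1+\frac{\ell_n-1}nY-\frac{\ell_n}nY=1-\frac Yn\ge0.$$
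With (7), this proves the lower bound. $\square$

Now fix $A$ and let $H=\Sigma\setminus A$. If $A=\varnothing$ or $|H|<n$, then $h_{\rm SS}(A)=h_{\rm CPS}(A)$. Otherwise put $a=q(A)$, $\xi=a/R_n(H)$, $T=T_n(H)$ and $\tau=\mathbb ET$. Lemma 12 says that $\theta_n\xi\le a\tau\le\xi$.

The first arrival time $Z$ in $A$ is exponential with rate $a$ and independent of $T$. Thus
$$h_{\rm SS}(A)=\Pr(Z<T)=1-\mathbb Ee^{-aT}.$$

**Upper bound for SS.** Condition on the order in which the tokens of $H$ first appear. Then $T$ is a sum of $n$ independent exponential variables, with means $m_1,\dots,m_n$ determined by that order. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb Ee^{-aT}=\mathbb E\prod_{j}(1+am_j)^{-1}\ge\mathbb E\Big(1+\frac an\sum_jm_j\Big)^{-n}\ge\Big(1+\frac{a\tau}n\Big)^{-n}.\tag{8}$$
So $h_{\rm SS}(A)\le G_n(\xi)$. By the lower bound in Lemma 10, this is at most $C_nh_{\rm CPS}(A)$ and at most $h_{\rm CPS}(A)+D_n$.

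**Lower bound for SS.** We have $\mathbb E\min(T,Z)=\Pr(Z<T)/a$. The quantity $(T-Z)_+$ is at most the time needed to see $n$ distinct tokens of $H$ afresh, starting from time $Z$. That time has mean $\tau$ and is independent of the event $\{Z<T\}$. Therefore $\tau\le\Pr(Z<T)(1/a+\tau)$, which gives
$$h_{\rm SS}(A)\ge\frac{a\tau}{1+a\tau}\ge\frac{\theta_n}{1/\xi+\theta_n}.\tag{9}$$

Write $1+\xi/n=e^{2y}$. Since $y\coth y$ is increasing for $y>0$,
$$\frac1{G_n(\xi)}-\frac1\xi=\frac{n+1}{2n}+\frac{n\coth(ny)-\coth y}{2n}\ge\frac{n+1}{2n}\ge\theta_n.$$
The last step uses $\ell_n\le1+(n-1)/2$. Combining this with (9) and the upper bound in Lemma 10,
$$h_{\rm SS}(A)\ge\theta_nG_n(\xi)\ge\theta_nh_{\rm CPS}(A).$$
Since $C_n\ge1$, $D_n\ge0$ and $1/\theta_n\ge1$, Lemma 8 transfers all three inequalities to acceptance rates.

**Sharpness.** Let $q_z=a\in(0,1)$, spread the remaining mass equally over $m\ge n$ tokens, and take $p=\delta_z$. Put $\xi=na/(1-a)$. Then $\alpha^*_{\rm WR}=1-(1-a)^n=G_n(\xi)$, while
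$$\alpha^*_{\rm CPS}=\frac{a}{a+\frac{(1-a)(m-n+1)}{nm}}\ \longrightarrow\ \frac\xi{1+\xi}\qquad(m\to\infty).\tag{10}$$
Every $\xi>0$ arises in this way, so $C_n$ and $D_n$ are best possible.

Finally, take $q\propto(1,\dots,1,\varepsilon)$ on $n+1$ tokens, with $p$ concentrated on the last token. Then
$$\alpha^*_{\rm CPS}=\frac{n\varepsilon}{1+n\varepsilon},\qquad\alpha^*_{\rm SS}=1-\prod_{j=1}^n\frac j{j+\varepsilon}=\ell_n\varepsilon+O(\varepsilon^2).$$
The ratio tends to $n/\ell_n$ as $\varepsilon\to0$. $\square$

### B.7 Proof of Theorem 7

**Part 1.** For $K\subseteq\Sigma\setminus F$, write $t(K)=\sum_{x\in K}t_x$ and $\lambda^K=\prod_{x\in K}\lambda_x$. Define
$$E_j(K)=\sum_{T\subseteq K,\,|T|=j}\lambda^T,\qquad U_j(K)=\sum_{T\subseteq K,\,|T|=j}\lambda^T\,(j-t(T)).$$
Both are zero for $j<0$. With $N=U_k(\Sigma\setminus F)>0$, the Sampford draft has
$$Q(H)=\mathbf 1[F\subseteq H]\;U_k(H\setminus F)/N.$$
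Since $\lambda_x(1-t_x)=t_x$, for $x\notin K\cup F$ we have
$$\begin{aligned}E_j(K+x)&=E_j(K)+\lambda_xE_{j-1}(K),\\ U_j(K+x)&=U_j(K)+\lambda_xU_{j-1}(K)+t_xE_{j-1}(K).\end{aligned}\tag{11}$$
The same relation gives
$$U_{j+1}(K)=\sum_{T\subseteq K,\,|T|=j}\lambda^T\,t(K\setminus T)=U_j(K)+(t(K)-j)E_j(K),\tag{12}$$
which also holds for $j=-1$. Define
$$s(x|K)=\frac{U_k(K+x)-U_k(K)}{t_x}=E_{k-1}(K)+(1+\lambda_x)U_{k-1}(K).$$

We verify (2) at $H,x,y$, with $K=H\setminus F$. If $F\not\subseteq H+x$, its left side is zero. Two cases remain.

*Case $F\subseteq H$.* The two sides of (2) are $\kappa s(x|K)/N$ and $\kappa s(y|K+x)/N$. Dropping the nonnegative term containing $\lambda_y$, and then using (11) and (12),
$$\begin{aligned}s(y|K+x)-s(x|K)&\ge E_{k-1}(K+x)+U_{k-1}(K+x)-s(x|K)\\&=\lambda_x\big[(2-t_x)E_{k-2}(K)+U_{k-2}(K)-U_{k-1}(K)\big]\\&=\lambda_x\,(k-t_x-t(K))\,E_{k-2}(K).\end{aligned}$$
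This is nonnegative because $t(\Sigma\setminus F)=k$.

*Case $x\in F\subseteq H+x$.* Here $y\notin F$. The two sides of (2) are $U_k(K)/(Nq_x)$ and $\kappa s(y|K)/N$. Since $x\in F$, we have $1/q_x\le\kappa$. By (12) and $t(K)\le k$,
$$U_k(K)\le U_{k-1}(K)+E_{k-1}(K)\le s(y|K).$$

This proves $q$-convexity. Sorting $q$ determines $\kappa$. After sorting by $p/q$, the recurrences (11) evaluate $Q$ on all prefixes in $O(n|\Sigma|)$ operations. Theorem 2 then gives the stated cost.

**Part 2.** By (1), it suffices to show that $h_{\rm Samp}(A)\ge1-(1-q(A))^n$. This is clear if $A$ meets $F$, so assume it does not.

Brändén and Jonasson (2012) proved that Sampford's design is strongly Rayleigh: the polynomial $\mathbb E\prod_{x\in T}z_x$ has no zero with all variables in the open upper half-plane. For a strongly Rayleigh set $T$, the polynomial $\mathbb Ez^{|T\cap A|}$ has only real zeros (Borcea et al., 2009). Its degree is at most $n$, so $|T\cap A|$ is distributed as a sum of $n$ independent Bernoulli variables, some possibly zero.

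Their means sum to $t(A)=\kappa q(A)\ge nq(A)$. The arithmetic–geometric mean inequality gives
$$\Pr(T\cap A=\varnothing)\le\Big(1-\frac{t(A)}n\Big)^n\le(1-q(A))^n.$$

**Part 3.** The upper bound follows from Part 1 and Theorem 3. For the lower bound, use the example in (10) with $a=1/n$. Then $t_z=1$, so $\alpha^*_{\rm Samp}=1$, while $\alpha^*_{\rm CPS}\to n/(2n-1)$ as $m\to\infty$. $\square$
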